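\documentclass[a4paper,envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{hyperref}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Emc}{\mathcal{E}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\s}[1]{\mathsf{#1}}

\begin{document}

\title{Connection-minimal Abduction in \EL\ via Prime Implicates:
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Connection-minimal Abduction: A Correction and a Short Proof}
\institute{}
\maketitle

\begin{abstract}
TBox abduction looks for axioms whose addition to an ontology yields a missing
subsumption. The main theorem of Haifani, Koopmann, Tourret and Weidenbach
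states that in \EL\ the packed connection-minimal hypotheses are, up to
equivalence, those constructed from the prime implicates of a first-order
translation. We show that both implications fail as printed, and give a short
proof of three corrected statements. Like the original, they concern normalized
TBoxes without $\top$, atomic observations and arbitrary abducible signatures.
The first describes exactly what the original construction produces. The second
obtains exactly the packed connection-minimal hypotheses from a modified
construction. The third shows that the printed equivalence does hold for the
logically weakest hypotheses, once left-hand sides $\top$ are excluded. The
proof replaces the original inductions on Herbrand models by a single gluing of
two models.
\end{abstract}

\section{Introduction}

Description logic ontologies record the vocabulary of a domain as a set of
axioms, and several of the largest are written in \EL\ or a mild extension of
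it~\cite{textbook}. When an expected subsumption does not follow from an
ontology, \emph{TBox abduction} asks for further axioms, a \emph{hypothesis},
with which it would. Take for instance the axioms
\[
 \s{Violinist}\isa\exists\s{plays}.\s{Violin},\qquad
 \exists\s{plays}.\s{Instrument}\isa\s{Musician}
\]
and the observation $\s{Violinist}\isa\s{Musician}$. The first axiom says what
is known of violinists, and the second says what suffices for being a musician.
Laying one description over the other suggests the hypothesis
$\{\s{Violin}\isa\s{Instrument}\}$.

Haifani, Koopmann, Tourret and Weidenbach~\cite{HKTW} call hypotheses that
arise in this way \emph{connection-minimal}, and \emph{packed} if their
left-hand sides cannot be enlarged. They translate the problem into Horn
clauses and assemble \emph{constructible} hypotheses from the prime implicates.
Their main theorem~\cite[Th.~11]{HKTW} states that the packed
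connection-minimal hypotheses and the constructible ones coincide up to
equivalence.

Our aim is a simpler proof of this result. It cannot be proved as printed,
because each of its implications has a small counterexample
(Sect.~\ref{sec:constr}). We prove instead one equivalence that keeps the
construction, one that keeps the definition, and one that keeps both. All three
are in the setting of the original theorem: the TBox is in normal form without
$\top$, the observation is atomic, and the abducible signature is arbitrary.
\begin{itemize}
\item The constructible hypotheses are exactly the connection-minimal ones that
have no left-hand side $\top$ and whose witness is \emph{embedded} in the least
Herbrand model of the translation (Th.~\ref{thm:constr}).
\item The packed connection-minimal hypotheses are exactly those constructed
after three changes: Skolem functions are repeated, left-hand sides $\top$ are
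admitted, and \emph{dominated} implicates are discarded (Th.~\ref{thm:packed}).
\item Among hypotheses with no left-hand side $\top$, the two original classes
have the same logically weakest members, up to equivalence
(Th.~\ref{thm:weakest}).
\end{itemize}

The closest earlier work is the proof in~\cite[App.~C]{HKTW}. It has seven
lemmas, builds two Herbrand interpretations in stages, and for each of them
rebuilds description trees by induction on the stages, with a case for each
form of axiom. Our proof of Th.~\ref{thm:constr} needs two lemmas, besides a
routine check on the definition of primality, and no induction on stages or
derivations. One further lemma gives Th.~\ref{thm:packed}. The method is also
treated in Haifani's dissertation~\cite{thesis} and is used in the tool
\textsc{Evee}~\cite{evee}. Our comparison is with the technical report, and we
know of no earlier correction or simplification.

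The tools we use are standard. Description trees are due to Baader, K\"usters
and Molitor~\cite{BKM}. Reading subsumers off a universal model is the usual
canonical model argument~\cite{LW}, \cite[Lemma~4]{HLMW}, and is also how
\cite{HKTW} proceeds. Copying successors, so that a map becomes a bounded
morphism or becomes injective, is a familiar device from modal
logic~\cite{modal}. Bounds on the outdegree like the one in
Lemma~\ref{lem:inj} are known from query containment~\cite[Prop.~8]{BHLW}. We
prove the instances that we need.

\section{Preliminaries}

\EL\ \emph{concepts} are formed from $\top$ and atomic concepts $A,B,\dots$ by
conjunction $C\sqcap D$ and existential restriction $\exists r.C$, where $r$ is
a role. The empty conjunction is $\top$. A \emph{TBox} is a finite set of
\emph{concept inclusions} (CIs) $C\isa D$, with the usual first-order
semantics~\cite{textbook}.

We identify a concept $D$ with its \emph{description tree} $(V,E,v_0,l)$. The
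label $l(v_0)$ of the root is the set of atomic conjuncts of $D$, and each
conjunct $\exists r.C$ contributes an $r$-edge to the root of a tree for $C$.
The subtree at $v$ is written $D(v)$. A \emph{weak homomorphism} between trees
preserves the root and the $r$-edges for each $r$, and ignores labels. A
\emph{homomorphism} from $D$ to an interpretation $\Imc$ is a map
$g\colon V\to\Delta^\Imc$ that preserves the $r$-edges for each $r$ and has
$g(v)\in A^\Imc$ for all $A\in l(v)$. By the semantics of \EL, $d\in D^\Imc$
iff some homomorphism sends $v_0$ to $d$.

\begin{definition}[\cite{HKTW}]
An \emph{abduction problem} $\langle\Tmc,\Sigma,C_1\isa C_2\rangle$ consists of
a TBox, a set of atomic concepts and a CI with $\Tmc\not\models C_1\isa C_2$. A
\emph{hypothesis} is a TBox $\Hmc$ with $\Tmc\cup\Hmc\models C_1\isa C_2$ whose
CIs are not entailed by $\Tmc$ and have the form
$\bigsqcap X\isa\bigsqcap Y$ with $X,Y\subseteq\Sigma$ and $Y\neq\emptyset$.
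\end{definition}
We call a TBox \emph{proper} if none of its left-hand sides is $\top$. A concept
is \emph{over $\Sigma$} if its atomic concepts belong to $\Sigma$.

We fix an abduction problem throughout. As in~\cite{HKTW}, $C_1$ and $C_2$ are
atomic and $\Tmc$ is in \emph{normal form without $\top$}, that is, its CIs
have the forms
\[
 A\isa B,\qquad A_1\sqcap A_2\isa B,\qquad \exists r.A\isa B,\qquad
 A\isa\exists r.B
\]
with $A,A_1,A_2,B$ atomic. The one result that we cite without proof is that a
set of definite clauses has a least Herbrand model, which consists of the
ground atoms that the set entails~\cite{vEK}. By minimality, each of these
atoms is the head of a ground instance of a clause whose body holds in the
model.

\section{Connection-minimal Abduction}

A concept $D$ is a \emph{subsumee} if $\Tmc\models D\isa C_2$. It is a
\emph{minimal subsumee} if it is moreover over $\Sigma$ and ceases to be a
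subsumee whenever conjuncts are deleted from it, at any depth. In the tree, a
deletion removes an element of a label or a proper subtree.\footnote{This is
the order $\preceq_\sqcap$ as it is explained in words in~\cite{HKTW} and used
in the proof there. The recursive clauses of~\cite[Def.~6]{HKTW} lack a rule
for deleting inside one conjunct while keeping another, which we treat as an
omission. Our counterexamples hold under both readings.}

\begin{definition}[{\cite[Def.~7]{HKTW}}]\label{def:cm}
A \emph{witness} is a triple $(D_1,D_2,\phi)$, where $D_1$ is a concept over
$\Sigma$ with $\Tmc\models C_1\isa D_1$, $D_2$ is a minimal subsumee, and
$\phi$ is a weak homomorphism from $D_2$ to $D_1$. Let $l_i$ be the labeling of
$D_i$. The \emph{left labeling} of the witness is $\lambda=l_1\circ\phi$, and
its TBox $\Hmc(D_2,\lambda)$ consists of those CIs
\[
 \bigsqcap\lambda(w)\isa\bigsqcap l_2(w)\qquad(w\text{ a node of }D_2)
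\]
that $\Tmc$ does not entail. The witness is \emph{packed} if no witness with
the same $D_2$ has a left labeling that is strictly larger at one node and
equal at all others. A \emph{(packed) connection-minimal hypothesis} is the
TBox of a (packed) witness.
\end{definition}
The TBox of a witness is always a hypothesis (App.~\ref{app:def}). Both this
TBox and the property of being packed depend only on $D_2$ and $\lambda$. We
write $\lambda\le\lambda'$ if $\lambda(w)\subseteq\lambda'(w)$ for all $w$.

\section{Constructing Connection-minimal Hypotheses from Prime Implicates}
\label{sec:constr}

We first recall the method of~\cite{HKTW}, with one added parameter. We then
give the counterexamples and state the corrected results.

\paragraph{\textbf{The Construction.}}
Let $k\ge1$. The set $P$ of definite clauses contains the fact $C_1(c)$, for a
constant $c$, and the clause
\[
 A(x)\to B(x),\qquad A_1(x)\land A_2(x)\to B(x)\qquad\text{or}\qquad
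 r(x,y)\land A(y)\to B(x)
\]
for each CI of $\Tmc$ of the first three forms. For each CI $A\isa\exists r.B$
we take fresh Skolem functions $f_1,\dots,f_k$, called \emph{copies} of each
other, and add to $P$
\[
 A(x)\to r(x,f_i(x))\qquad\text{and}\qquad A(x)\to B(f_i(x))
 \qquad(1\le i\le k).
\]
Every model of $P$ satisfies $\Tmc$. Conversely, by choosing successors, a
model $\Imc$ of $\Tmc$ expands to a model of $P$ in which $c$ denotes any given
element of $C_1^\Imc$.

Let $\Tmc^-$ arise from $\Tmc$ by replacing each atomic concept $A$ with a
fresh \emph{duplicate} $A^-$, the roles being kept. The \emph{translation}
$\Phi$ consists of $P$, the clauses for the CIs of $\Tmc^-$, with Skolem
functions of their own, and $\neg C_2^-(c)$. For $k=1$ it is the translation
of~\cite{HKTW}. An \emph{implicate} is a clause entailed by $\Phi$, and it is
\emph{prime} if it entails every implicate that entails it. For the ground
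clauses considered below, this just means that no proper subclause is an
implicate (App.~\ref{app:prime}).

Let $\Mmc$ be the least Herbrand model of $P$ over the symbols of $\Phi$. It
makes all duplicates empty, so it satisfies $\Phi$. Hence its atoms are exactly
the positive ground prime implicates. Its role atoms have the form $r(t,f(t))$,
where $f$ determines $r$. The terms reachable from $c$ along role atoms
therefore form a finitely branching tree $U$ with root $c$. The atoms of $\Mmc$
over $U$ already form a model of $P$, so $\Mmc$ has no others. For $t\in U$ we
define the finite set
\[
 L(t)=\{A\in\Sigma\mid A(t)\in\Mmc\}.
\]

\begin{definition}\label{def:constr}
Let $\Bmc$ be a finite set of atoms $B(t)$ with $B\in\Sigma$ and $t\in U$. Let
$\neg\Bmc^-$ be the clause $\bigvee_{B(t)\in\Bmc}\neg B^-(t)$, let
$\Bmc_t=\{B\mid B(t)\in\Bmc\}$, and let
\[
 \Hmc_\Bmc=\Bigl\{\,\bigsqcap L(t)\isa\bigsqcap\Bmc_t \Bigm|
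 t\in U,\ \Bmc_t\not\subseteq L(t)\Bigr\}.
\]
The set $\Bmc$ is \emph{prime} if $\neg\Bmc^-$ is a prime implicate. A TBox is
\emph{constructible} if it is proper and, for $k=1$, equals $\Hmc_\Bmc$ for a
prime $\Bmc$.
\end{definition}
This restates the four conditions of~\cite[Th.~11]{HKTW}. The first is
primality, and the last two define $\Hmc_\Bmc$. The second asks that each term
of $\Bmc$ carry an atomic concept from $\Sigma$ in $\Mmc$, which means that the
terms lie in $U$ and that $\Hmc_\Bmc$ is proper. A prime set is never empty,
since $\Phi$ is satisfiable.

\paragraph{\textbf{Counterexamples.}}
In these examples $k=1$. In the first two, $\Sigma$ contains all atomic
concepts.

\begin{example}[Constructible but not packed]\label{ex:one}
Let
\[
 \Tmc=\{C_1\isa\exists r.A,\quad C_1\isa\exists r.A',\quad A'\isa A,\quad
 \exists r.B\isa C_2\}.
\]
The root of $U$ has two children, with $L(f(c))=\{A\}$ and
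$L(f'(c))=\{A,A'\}$. The set $\{B(f(c))\}$ is prime, so $\{A\isa B\}$ is
constructible. The minimal subsumees are $C_2$ and $\exists r.B$, so the packed
connection-minimal hypotheses are $\{C_1\isa C_2\}$ and
$\{A\sqcap A'\isa B\}$. Neither is equivalent to $\{A\isa B\}$.

The first CI of $\Tmc$ is redundant, and without it only the two packed
hypotheses are constructible. Thus no condition that depends only on the
consequences of $\Tmc$ can characterize constructibility.
\end{example}

\begin{example}[Packed but not constructible]\label{ex:two}
Let $\Tmc$ consist of
\begin{gather*}
 C_1\isa\exists r.A,\qquad B_1\sqcap B_2\isa Z,\qquad \exists r.Z\isa C_2,\\
 \exists r.B_i\isa X_i\ \ (i=1,2,3),\qquad X_1\sqcap X_2\isa Y,\qquad
 Y\sqcap X_3\isa C_2.
\end{gather*}
Then $D_2=\exists r.B_1\sqcap\exists r.B_2\sqcap\exists r.B_3$ is a minimal
subsumee. With $D_1=C_1\sqcap\exists r.A$ it gives a packed witness for
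$\Hmc=\{A\isa B_1,\,A\isa B_2,\,A\isa B_3\}$. Here $U=\{c,f(c)\}$, with
$L(c)=\{C_1\}$ and $L(f(c))=\{A\}$. If $\Hmc_\Bmc$ is equivalent to $\Hmc$,
then $\Bmc$ contains all three atoms $B_i(f(c))$. Such a set is not prime,
because $\neg B_1^-(f(c))\lor\neg B_2^-(f(c))$ is already an implicate.
\end{example}

\begin{example}[Restricted signature]\label{ex:three}
For the TBox of Ex.~\ref{ex:one} and $\Sigma=\{B\}$, the hypothesis
$\{\top\isa B\}$ is packed and connection-minimal. Nothing is constructible,
since every $L(t)$ is empty.
\end{example}

The first two examples point to two steps in~\cite[App.~C]{HKTW}. The argument
for packedness shows that an enlarged $D_1$ does not fit into $\Mmc$ at the
same terms, but it may fit elsewhere. The last lemma passes from the minimality
of $D_2$ to the primality of its clause, which can fail when several nodes are
sent to one term.

\paragraph{\textbf{Corrected Statements.}}
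The following notions address these two points.

\begin{definition}
A \emph{placement} of a concept is a weak homomorphism from it to $U$. A
witness is \emph{embedded} if its left labeling is $L\circ h$ for an injective
placement $h$ of $D_2$.

For $\Bmc$ as in Def.~\ref{def:constr}, let $D_\Bmc$ be the least subtree of
$U$ that contains $c$ and the terms of $\Bmc$, with each node $t$ labeled by
$\Bmc_t$. The set $\Bmc$ is \emph{dominated} if some placement $h$ of $D_\Bmc$
has $L(t)\subseteq L(h(t))$ for all nodes $t$, with at least one inclusion
strict.
\end{definition}
Placements preserve depth, so a concept has finitely many of them. Domination
can thus be checked on the positive prime implicates up to the depth of $\Bmc$.

\begin{theorem}\label{thm:constr}
Let $\langle\Tmc,\Sigma,C_1\isa C_2\rangle$ be an abduction problem with
$\Tmc$ in normal form without $\top$ and $C_1,C_2$ atomic. Let $k\ge1$ and let
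$\Hmc$ be a TBox.
\begin{enumerate}
\item $\Hmc=\Hmc_\Bmc$ for a prime $\Bmc$ iff $\Hmc$ is a connection-minimal
hypothesis with an embedded witness.
\item $\Hmc=\Hmc_\Bmc$ for a prime and undominated $\Bmc$ iff $\Hmc$ has a
witness that is both embedded and packed.
\end{enumerate}
In particular, the constructible TBoxes are exactly the proper
connection-minimal hypotheses that have an embedded witness for $k=1$.
\end{theorem}

With enough copies, embeddedness disappears from the statement. The
\emph{width} of $\Tmc$ is the largest number, over all roles $r$, of distinct
left-hand sides $\exists r.A$ in $\Tmc$. It is at most $|\Tmc|$, so
quadratically many clauses suffice in the next theorem.

\begin{theorem}\label{thm:packed}
In the setting of Th.~\ref{thm:constr}, let $k$ be at least the width of
$\Tmc$. Then a TBox is a packed connection-minimal hypothesis iff it equals
$\Hmc_\Bmc$ for a prime and undominated $\Bmc$.
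\end{theorem}

Finally, we compare the two original classes. A member of a class of TBoxes is
\emph{weakest} if it is equivalent to every member that it entails.

\begin{theorem}\label{thm:weakest}
In the setting of Th.~\ref{thm:constr}, every proper packed connection-minimal
hypothesis entails a constructible one, and every constructible hypothesis
entails a proper packed connection-minimal one. Hence these two classes have
the same weakest members, up to equivalence.
\end{theorem}

The proofs are in App.~\ref{app:constr}, and their plan is as follows. The
concept $D_1$ can be eliminated, because the possible left labelings are those
below some $L\circ h$. A concept placed injectively in $U$ is a subsumee
exactly if its atoms form a negative implicate, as one sees by gluing a
countermodel to $\Mmc$. Deleting an atomic conjunct then amounts to deleting a
literal, so minimality becomes primality. With enough copies, every placement
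of a minimal subsumee can be made injective.

\begin{example}
In Ex.~\ref{ex:one}, moving $f(c)$ to $f'(c)$ shows that $\{B(f(c))\}$ is
dominated. In Ex.~\ref{ex:two} the width is $4$. For $k=4$, the set
$\{B_1(f_1(c)),B_2(f_2(c)),B_3(f_3(c))\}$ is prime and undominated, and it
yields the missing hypothesis.
\end{example}

\section{Conclusion}

The link between connection minimality and prime implicates found by Haifani et
al.\ rests on the fact that, for a concept placed injectively in the least
Herbrand model, subsumption by $C_2$ is entailment of a ground clause. Their
construction always returns connection-minimal hypotheses and finds, up to
equivalence, all weakest proper packed ones. A modest change makes it return
exactly the packed ones. We have not examined the termination results
of~\cite{HKTW}, nor the practical cost of repeating Skolem functions.

\begin{thebibliography}{10}

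\bibitem{evee}
Alrabbaa, C., Borgwardt, S., Friese, T., Koopmann, P., Kotlov, M.: Why not?
Explaining missing entailments with Evee (technical report). arXiv:2308.07294
(2023)

\bibitem{textbook}
Baader, F., Horrocks, I., Lutz, C., Sattler, U.: An Introduction to Description
Logic. Cambridge University Press (2017)

\bibitem{BKM}
Baader, F., K\"usters, R., Molitor, R.: Computing least common subsumers in
description logics with existential restrictions. In: IJCAI (1999)

\bibitem{BHLW}
Bienvenu, M., Hansen, P., Lutz, C., Wolter, F.: First order-rewritability and
containment of conjunctive queries in Horn description logics. In: IJCAI
(2016). arXiv:2011.09836

\bibitem{modal}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University
Press (2001)

\bibitem{vEK}
van Emden, M.H., Kowalski, R.A.: The semantics of predicate logic as a
programming language. J. ACM \textbf{23}(4), 733--742 (1976)

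\bibitem{HLMW}
Haga, A., Lutz, C., Marti, J., Wolter, F.: A journey into ontology
approximation: From non-Horn to Horn. arXiv:2001.07754 (2020)

\bibitem{thesis}
Haifani, F.: On a Notion of Abduction and Relevance for First-Order Logic
Clause Sets. Dissertation, Universit\"at des Saarlandes (2022)

\bibitem{HKTW}
Haifani, F., Koopmann, P., Tourret, S., Weidenbach, C.: Connection-minimal
abduction in \EL\ via translation to FOL -- technical report. arXiv:2205.08449
(2022). Conference version in: IJCAR 2022, pp.~188--207. Springer. Numbers
refer to the technical report

\bibitem{LW}
Lutz, C., Wolter, F.: Deciding inseparability and conservative extensions in
the description logic \EL. J. Symb. Comput. \textbf{45}(2), 194--228 (2010)

\end{thebibliography}

\appendix

\section{Minor Results on the Definitions}

\subsection{Witnesses}\label{app:def}

Let $\Hmc$ be the TBox of a witness. In a model of $\Tmc\cup\Hmc$, all the CIs
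displayed in Def.~\ref{def:cm} hold. So if $g$ is a homomorphism from $D_1$ to
this model, then $g\circ\phi$ is one from $D_2$. Hence $\Tmc\cup\Hmc$ entails
$D_1\isa D_2$ and thus $C_1\isa C_2$. No CI of $\Hmc$ is entailed by $\Tmc$,
and in particular none has the right-hand side $\top$. So $\Hmc$ is a
hypothesis.

In~\cite{HKTW} conjunctions are sets, whereas our trees may repeat a conjunct
$\exists r.C$. The two conventions give the same pairs $(D_2,\lambda)$. A
minimal subsumee has no repetition, since one occurrence could be deleted.
Merging repetitions in $D_1$ gives an equivalent concept, and composing $\phi$
with the merging map leaves $\lambda$ unchanged.

\subsection{Ground Prime Implicates}\label{app:prime}

Primality is defined by comparison with all implicates. We check that those
with variables make no difference.

\begin{lemma}
Let $\varphi$ be a ground implicate that is either positive, or negative and
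without roles. Then $\varphi$ is prime iff no proper subclause of it is an
implicate.
\end{lemma}
\begin{proof}
A proper subclause is strictly stronger, which gives one direction. For the
other, let $\psi$ be an implicate with $\psi\models\varphi$. Let $\Emc$ be the
one-element interpretation in which all atoms are false if $\varphi$ is
positive, and true if $\varphi$ is negative. It falsifies $\varphi$ and hence
$\psi$, so all literals of $\psi$ have the sign of $\varphi$. The Herbrand
interpretation that falsifies the literals of $\varphi$, and no other ground
literal of that sign, also falsifies $\psi$. So an instance of $\psi$ is
contained in $\varphi$, and so is the set $\psi_0$ of ground literals of
$\psi$.

Let $\Imc\models\Phi$. The disjoint union of $\Imc$ and $\Emc$, with $c$
interpreted in $\Imc$, satisfies $\Phi$: each non-ground clause has literals of
both signs, and a clause with two variables contains $\neg r(x,y)$. Assigning
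the element of $\Emc$ to all variables falsifies the non-ground literals of
$\psi$, so $\Imc\models\psi_0$. Thus $\psi_0$ is an implicate. By assumption
$\psi_0=\varphi$, and therefore $\varphi\models\psi$.\qed
\end{proof}

\section{Construction}\label{app:constr}

\subsection{Subsumers of $C_1$ and the Least Model}

\begin{lemma}[Left Labelings]\label{lem:pos}
Let $D$ be a minimal subsumee.
\begin{enumerate}
\item The left labelings of the witnesses with $D_2=D$ are the maps $\lambda$
such that $\lambda\le L\circ h$ for some placement $h$ of $D$.
\item Such a witness is packed iff its left labeling is a maximal one among the
maps $L\circ h$.
\item For $t\in U$ and finite $X\subseteq\Sigma$, we have
$\Tmc\models\bigsqcap L(t)\isa\bigsqcap X$ iff $X\subseteq L(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $(D_1,D,\phi)$ be a witness. As $\Mmc\models\Tmc$ and $c\in C_1^\Mmc$,
some homomorphism $g$ from $D_1$ to $\Mmc$ sends the root to $c$. Then
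$h=g\circ\phi$ is a placement with $\lambda\le L\circ h$. Conversely, given
$\lambda\le L\circ h$, let $D_1$ be $D$ relabeled by $\lambda$. The map $h$
sends the edges and labels of $D_1$ to atoms entailed by $P$, so $c$ belongs to
$D_1$ in every model of $P$. Hence $\Tmc\models C_1\isa D_1$, and
$(D_1,D,\mathrm{id})$ is a witness.

(2) By (1) the left labelings are closed downwards. So one that can be enlarged
at all can be enlarged at a single node.

(3) The element $t$ satisfies $\bigsqcap L(t)$ in the model $\Mmc$ of $\Tmc$,
so the entailment implies $X\subseteq L(t)$. The converse is trivial.\qed
\end{proof}

\subsection{Subsumees of $C_2$ and Negative Implicates}

The \emph{atom set} of a concept $D=(V,E,v_0,l)$ under a placement $h$ is
$h[D]=\{B(h(w))\mid w\in V,\ B\in l(w)\}$.

\begin{lemma}[Gluing]\label{lem:neg}
Let $D$ be a concept over $\Sigma$ with a placement $h$, and let $\Bmc=h[D]$.
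If $\Tmc\models D\isa C_2$, then $\Phi\models\neg\Bmc^-$. The converse holds if
$h$ is injective.
\end{lemma}
\begin{proof}
Every model of $\Phi$ satisfies the role atoms of $\Mmc$. If it falsified
$\neg\Bmc^-$, then $c$ would belong to the duplicate $D^-$ of $D$. When
$\Tmc\models D\isa C_2$, the TBox $\Tmc^-$ would then force $C_2^-(c)$, which
$\Phi$ forbids.

Now let $h$ be injective, so that we can identify the nodes of $D$ with a
subtree $S$ of $U$ rooted at $c$. Suppose $\Tmc\not\models D\isa C_2$. Take a
model $\Imc$ of $\Tmc$, disjoint from $\Mmc$, and a homomorphism $g$ from $D$
to $\Imc$ with $g(c)\notin C_2^\Imc$. Put $W=S\cup\Delta^\Imc$ and extend $g$
to $W$ by the identity on $\Delta^\Imc$. Let $\Jmc$ arise from $\Mmc$ by adding
the elements of $\Delta^\Imc$, extending the functions arbitrarily, and, for
each $x\in W$,
\begin{itemize}
\item putting $x$ into $A^-$ whenever $g(x)\in A^\Imc$, and
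\item adding an $r$-edge from $x$ to every $r$-successor of $g(x)$ in $\Imc$.
\end{itemize}

First, $\Jmc\models P$. All new edges end in new elements, and these belong to
no original atomic concept. So a clause body of $P$ that holds in $\Jmc$
already holds in $\Mmc$, and so does its head.

Second, $\Jmc\models\Tmc^-$. The map $g$ sends every edge within $W$ to an edge
of $\Imc$: the new edges by definition, and the old ones because they are edges
of $D$. Duplicates hold only within $W$. Together with the two items above,
this gives for all $x\in W$
\[
 x\in(A^-)^\Jmc\iff g(x)\in A^\Imc,\qquad
 x\in(\exists r.A^-)^\Jmc\iff g(x)\in(\exists r.A)^\Imc.
\]
So the CIs of $\Tmc^-$ hold at $x$ because those of $\Tmc$ hold at $g(x)$. An
element outside $W$ has no successor in $W$, since $S$ is closed under parents,
and so it satisfies no left-hand side of $\Tmc^-$.

We can therefore reinterpret the Skolem functions of $\Tmc^-$, which occur
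neither in $P$ nor in $U$, so that the clauses for $\Tmc^-$ hold. As
$g(c)\notin C_2^\Imc$, the result is a model of $\Phi$. It falsifies
$\neg\Bmc^-$ because $g$ preserves labels.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:constr}]
Let $\Bmc$ be prime. The inclusion in $U$ is an injective placement of $D_\Bmc$
with atom set $\Bmc$, so $D_\Bmc$ is a subsumee by Lemma~\ref{lem:neg}. All its
leaves have non-empty labels, so any deletion shrinks the atom set. By
primality and the same lemma, the result is no longer a subsumee. Hence
$D_\Bmc$ is a minimal subsumee. By Lemma~\ref{lem:pos}(1) there is a witness
with $D_2=D_\Bmc$ whose left labeling is the restriction of $L$. This witness
is embedded. Its TBox is $\Hmc_\Bmc$ by Lemma~\ref{lem:pos}(3), and by
Lemma~\ref{lem:pos}(2) it is packed iff $\Bmc$ is undominated.

Conversely, take a witness with left labeling $L\circ h$, where $h$ is
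injective. Identify the nodes of $D_2$ with their images and put
$\Bmc=h[D_2]$. By Lemma~\ref{lem:neg}, $\neg\Bmc^-$ is an implicate. Deleting
elements of labels never leaves a subsumee, so by the same lemma no proper
subclause is an implicate, and $\Bmc$ is prime. Deleting a leaf with an empty
label would preserve the atom set and hence leave a subsumee. So there is no
such leaf, and $D_2=D_\Bmc$. The witness thus has the same $D_2$ and $\lambda$
as the one in the first paragraph. Its TBox is therefore $\Hmc_\Bmc$, and it is
packed iff $\Bmc$ is undominated.\qed
\end{proof}

\subsection{Packed Hypotheses and Injective Placements}

\begin{lemma}\label{lem:inj}
Let $k$ be at least the width of $\Tmc$, and let $h$ be a placement of a
minimal subsumee $D$. Then $D$ has an injective placement $h'$ with
$L\circ h'=L\circ h$.
\end{lemma}
\begin{proof}
We first show that a node $v$ of $D$ has at most $k$ $r$-children for each role
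$r$. For each left-hand side $\exists r.A$ in $\Tmc$, mark one $r$-child $w$
with $\Tmc\models D(w)\isa A$, if there is one. At most $k$ children are
marked. Suppose that an $r$-child $u$ is unmarked, and delete $D(u)$ from $D$.
By minimality, the rest has a homomorphism $g$ to a model $\Imc$ of $\Tmc$ that
sends the root outside $C_2^\Imc$. Let $\Kmc$ be the least Herbrand model of
the clauses for the CIs of $\Tmc$ together with the edges and labels of $D(u)$,
read as facts about its nodes. Any model of $\Tmc$ with a homomorphism from
$D(u)$ expands to a model of these clauses, so $u\in A^\Kmc$ implies
$\Tmc\models D(u)\isa A$.

Take the disjoint union of $\Imc$ and $\Kmc$ and add an $r$-edge from $g(v)$ to
$u$. This edge could only violate a CI $\exists r.A\isa B$ with $u\in A^\Kmc$,
at the element $g(v)$. But then some child $w\neq u$ was marked for
$\exists r.A$, so $g(w)\in A^\Imc$ and $g(v)\in B^\Imc$ already. We have
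obtained a model of $\Tmc$ with an element in $D$ but not in $C_2$, a
contradiction.

Next, let $t$ be a ground term and let $f_i,f_j$ be copies. Exchanging the
subterms $f_i(t)$ and $f_j(t)$ everywhere permutes the ground instances of $P$,
and so maps $\Mmc$ onto itself. Two terms that differ only in the indices of
their function symbols are related by a sequence of such exchanges. Hence if
one of them lies in $U$, so does the other, with the same value of $L$.

Now number the $r$-children of each node, for each $r$, and define $h'$ from the
root downwards. The root goes to $c$. If $w$ is the $i$-th $r$-child of $v$ and
$h(w)=f_j(h(v))$, put $h'(w)=f_i(h'(v))$. Then $h'(w)$ and $h(w)$ differ only
in indices, so $h'$ is a placement with $L\circ h'=L\circ h$. It is injective
because the symbols of $h'(w)$ spell out the roles and child numbers along the
path to $w$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:packed}]
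By Lemma~\ref{lem:pos}(2), a packed witness has a left labeling $L\circ h$. By
Lemma~\ref{lem:inj} it is embedded. Now apply Th.~\ref{thm:constr}(2).\qed
\end{proof}

\subsection{Weakest Hypotheses}

\begin{proof}[of Theorem~\ref{thm:weakest}]
Take $k=1$. Let $\Hmc$ be proper and have a packed witness. By
Lemma~\ref{lem:pos}(2) the left labeling is some $L\circ h$. Put $\Bmc=h[D_2]$.
By Lemma~\ref{lem:pos}(3), the CIs omitted in Def.~\ref{def:cm} are those with
$l_2(w)\subseteq L(h(w))$. Hence $\Hmc$ is equivalent to
\[
 \Bigl\{\,\bigsqcap L(t)\isa B\Bigm| B(t)\in\Bmc\Bigr\},
\]
and as $\Hmc$ is proper, none of these sets $L(t)$ is empty. By
Lemma~\ref{lem:neg}, $\neg\Bmc^-$ is an implicate, so $\Bmc$ has a prime subset
$\Bmc'$. Then $\Hmc_{\Bmc'}$ is constructible and entailed by $\Hmc$.

Conversely, by Th.~\ref{thm:constr} a constructible $\Hmc$ is the TBox
$\Hmc(D_2,\lambda)$ of a witness. As $D_2$ has finitely many placements,
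Lemma~\ref{lem:pos} gives a packed witness with the same $D_2$ and a left
labeling $\lambda'\ge\lambda$. If
$\bigsqcap\lambda'(w)\isa\bigsqcap l_2(w)$ belongs to $\Hmc(D_2,\lambda')$,
then $\Tmc$ does not entail the stronger CI
$\bigsqcap\lambda(w)\isa\bigsqcap l_2(w)$ either, so the latter belongs to
$\Hmc$. Thus $\Hmc(D_2,\lambda')$ is proper and entailed by $\Hmc$.

Finally, let $\Hmc$ be weakest in one of the two classes, and let $\Hmc'$ be
any member of the other class with $\Hmc\models\Hmc'$. Then $\Hmc'$ entails a
member of the first class, which must be equivalent to $\Hmc$. So every such
$\Hmc'$ is equivalent to $\Hmc$. At least one exists, and it is therefore
weakest in its own class.\qed
\end{proof}

\end{document}
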